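\documentclass[11pt]{amsart}

\usepackage{amssymb}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\MRCA}{\text{MRCA}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\BB}{\mathcal B}

\title{Branch lengths from the \textsl{STAR} method, and a threshold for node numberings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Under the multispecies coalescent, the expected distance matrix of any generalized STAR method determines the species tree topology. We ask whether it also determines the branch lengths, and show that this depends on the node numbering. For the standard numbering it does not: exponentially many species trees can share one matrix. For the numbering that records only the root bipartition it always does, with stability constants independent of the number of taxa. Between these lie the numberings whose edge lengths decay geometrically with ratio $q$. For species trees with long branches, the change in behavior occurs exactly at $q=1/2$.
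\end{abstract}

\section{Introduction}

In the multispecies coalescent model \citep{RY2003}, a species tree consists of a topology together with branch lengths in coalescent units. The lengths control the amount of incomplete lineage sorting, and are needed to simulate gene trees or to assess model fit. Some of the fastest inference methods, however, are known to recover only the topology.

One of these is the STAR method of \citet{Liu2009}. It numbers the nodes of each rooted gene tree according to their depth, reads the numbers as heights in an ultrametric tree, and averages the resulting distance matrices. \citet{ADR2013} proved that the expected matrix fits the species tree topology, and that this remains true for any non-constant, non-increasing numbering. The tree fitting this matrix has edge lengths of its own, one for each unknown branch length, but these are thrown away.

Here we ask whether the expected matrix determines the true branch lengths, and whether the choice of numbering, which is irrelevant for the topology, matters for them.

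\medskip

Other summaries of gene trees are known to give branch lengths. Each length can be read from one rooted triple probability, as is exploited by \citet{Liu2010}, and quartets are used similarly by \citet{SM2016}. For five or more taxa the distribution of unrooted gene trees determines the rooted metric species tree \citep{ADR2011a}. For STAR and its unrooted relative NJ$_{st}$ \citep{LiuYu2011}, earlier theory concerns the topology \citep{Kreidl2011,ADR2013,ADR2018} and the variance of the distances \citep{Roch2018}. The closest precedent we know is a parenthetical comment of \citet{ADR2018} that the relation between the edge lengths these methods produce and the true ones is unknown. The obstacle is that a STAR edge length is affected by branches throughout the species tree.

\medskip

We study a family of numberings in which the gene tree edges at depth $i$ receive length $q^{i-1}$. The standard method is the case $q=1$. When $q=0$, all that is retained of a gene tree is the bipartition of the taxa at its root.

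Although it seems to use the least information, the scheme $q=0$ determines every metric species tree. In fact, the logarithms of the probabilities that two taxa are separated by the gene tree root give bi-Lipschitz coordinates on the whole space of species trees, with constants $1/12$ and $2$ for any number of taxa (Theorem \ref{thm:root}).

The standard scheme fails. There are two 24-taxon species trees with the same topology and different branch lengths whose expected matrices are equal, and on $n$ taxa as many as $2^{n/24}$ species trees can share a matrix. Failure occurs for every $1/2<q\le1$, even if all branches are required to be arbitrarily long (Theorem \ref{thm:fail}). In contrast, for each $q<1/2$ there is a length, independent of the number of taxa, such that no two species trees with all branches at least this long share a matrix (Theorem \ref{thm:long}). We do not settle the case $q=1/2$, nor that of arbitrary branch lengths when $0<q<1/2$.

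\section{STAR edge lengths and geometric numbering schemes}

Let $\sigma=(\psi,\lambda)$ be a species tree on $n\ge3$ taxa, where $\psi$ is a binary topology with root $r$ and $\lambda$ gives the lengths of its internal edges. Non-binary trees are included by allowing edges of length $0$, which are regarded as contracted. Unless we say otherwise, nodes and edges of $\psi$ are internal ones, and in an edge $e=(u,v)$ the parent is $u$. One gene is sampled per taxon, with $I,J,K$ the samples from $i,j,k$.

Set $X_e=\exp(-\lambda_e)$. If $m$ lineages enter an edge with transformed length $X$, then $k$ leave it with probability
\begin{equation}\label{eq:tavare}
\pi_{mk}(X)=\sum_{j=k}^m(-1)^{j-k}\,\frac{2j-1}{j}\binom jk\binom{j+k-2}{j-1}
\prod_{l=0}^{j-1}\frac{m-l}{m+l}\;X^{\binom j2}
\end{equation}
\citep{Tavare1984}. Given the numbers of lineages, each merger joins a uniformly random pair. Gene tree probabilities are therefore polynomials in the $X_e$, and we allow $X_e=0$ as an edge of infinite length.

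For a rooted gene tree $T$, let $d_T(i,j)$ be the number of edges from its root to the most recent common ancestor $\MRCA(I,J)$. A \emph{node numbering} is a sequence $a_0\ge\dots\ge a_{n-2}\ge0$ with $a_0>a_{n-2}$, and it encodes $T$ by the matrix with off-diagonal entries $D_T(i,j)=2a_{d_T(i,j)}$. We use the following result of \citet{ADR2013}: if all $\lambda_e$ are positive and finite, then $\EE_\sigma(D_T)$ is the distance matrix of an ultrametric tree with topology $\psi$ and positive internal edge lengths.

Since this holds for every numbering, the distribution of $d_T(i,j)$ depends only on the node $v=\MRCA(i,j)$ of $\psi$. We write $d(v)$ for a variable with this distribution. The \emph{STAR length} of $e=(u,v)$ is then
$$s_e=\EE_\sigma(a_{d(u)})-\EE_\sigma(a_{d(v)}).$$

\begin{lem}\label{lem:factor}
We have $s_e=(1-X_e)\gamma_e$ for a polynomial $\gamma_e$ that is positive at $X=(1,\dots,1)$. If the numbering is strictly decreasing, then $\gamma_e>0$ on all of $[0,1]^{n-2}$.
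\end{lem}

\begin{proof}
Choose taxa with $\MRCA(i,j)=v$ and $\MRCA(i,k)=u$. If $I$ and $J$ fail to coalesce in $e$, then $I,J,K$ are exchangeable at $u$, and $a_{d_T(i,k)}-a_{d_T(i,j)}$ has conditional mean $0$. So the formula holds with $\gamma_e$ the mean of this difference given coalescence in $e$, and $\gamma_e$ is a polynomial since $s_e$ vanishes at $X_e=1$.

Given coalescence in $e$, the difference is at least $\min_l(a_{l-1}-a_l)\ge0$. As all branch lengths tend to $0$, it equals $a_0-a_{n-2}$ with probability bounded away from $0$.
\end{proof}

\begin{ex}
Use the standard numbering $a_d=n-d$ on $((a,b),(c,d))$, with transformed lengths $X$ and $Y$ above the two cherries. The STAR lengths are
$$(1-X)(1+Y/3)\qquad\text{and}\qquad(1-Y)(1+X/3).$$
Shortening one branch thus lengthens the STAR edge belonging to the other. In large trees such effects can accumulate until they cancel the effect of a branch on its own edge.
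\end{ex}

Counting parameters gives only a weak form of identifiability, which is shared by all numberings.

\begin{prop}\label{prop:finite}
For any numbering and any $\psi$, and for $X$ outside a proper algebraic subset, $\EE_\sigma(D_T)$ determines $\lambda$ up to finitely many choices.
\end{prop}

\begin{proof}
By Lemma \ref{lem:factor}, the Jacobian of $X\mapsto(s_e)$ at $(1,\dots,1)$ is diagonal and invertible. A polynomial self-map of $\mathbb C^{n-2}$ with non-zero Jacobian determinant is generically finite-to-one.
\end{proof}

\begin{defn}
For $0\le q\le1$, the \emph{geometric scheme with ratio $q$} is given by $a_0=n$ and $a_{l-1}-a_l=q^{l-1}$, where $0^0=1$. We call the case $q=0$ the \emph{root-split scheme}.
\end{defn}

For $q>0$ it is convenient to replace $\EE_\sigma(a_{d(v)})$ by
$$\Lambda(v)=\frac{\log\EE_\sigma(q^{d(v)})}{1-q}\quad(q<1),\qquad \Lambda(v)=-\EE_\sigma(d(v))\quad(q=1),$$
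which is a strictly increasing function of it. Both $\Lambda(v)$ and its derivatives in $X$ are continuous at $q=1$. If $d(v)$ is a sum of independent terms, then $\Lambda(v)$ is the sum of the corresponding quantities for these terms.

\begin{lem}\label{lem:J}
At $X=0$, the derivative of the map $X\mapsto(\Lambda(v)-\Lambda(u))_{e=(u,v)}$ is $\mathcal J/(3q)$, where
\begin{equation}\label{eq:J}
(\mathcal Jz)_e=(2+q)z_e-z_{\mathrm{parent}(e)}-q\,z_{\mathrm{sibling}(e)}-q\sum_{e'\text{ child of }e}z_{e'}.
\end{equation}
Here terms for absent or pendant edges are $0$.
\end{lem}

\begin{proof}
Suppose $X_e$ is the only non-zero coordinate. Then the gene tree matches $\psi$, except that with probability $X_e$ the lineages from the two children of $v$ and the sibling of $v$ are joined in a uniformly random order.

The depth of $v$ thus drops by one with probability $2X_e/3$, and that of a node strictly below $v$ with probability $X_e/3$. The depth of $u$ rises by one with probability $X_e/3$, and that of a node at or below the sibling of $v$ with probability $2X_e/3$. In these four cases $3q\,\partial\Lambda/\partial X_e$ equals $2$, $1$, $-q$, $-2q$, and elsewhere it is $0$. Taking differences along edges gives \eqref{eq:J}.
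\end{proof}

In each row of $\mathcal J$ the diagonal entry is $2+q$, while the other entries have absolute values summing to at most $1+3q$. This is the first appearance of the value $q=1/2$.

\section{Numbering schemes that determine all branch lengths}\label{sec:root}

Throughout this section branch lengths are finite. For the root-split scheme, $\EE_\sigma(D_T(i,j))=2(n-1)+2p_\sigma(i,j)$, where
$$p_\sigma(i,j)=\PP_\sigma(\text{$I$ and $J$ are separated by the root of $T$}).$$
Let $h_\sigma(i,j)$ be the distance in coalescent units from $r$ to $\MRCA(i,j)$ on $\sigma$. The function $h_\sigma$ determines both the topology and the branch lengths of $\sigma$. For a function $y$ on pairs of distinct taxa, let $\osc(y)=\max y-\min y$.

\begin{thm}\label{thm:root}
For any two species trees $\sigma,\sigma'$ on the same taxa, whether or not they are binary or share a topology,
$$\frac1{12}\osc(h_\sigma-h_{\sigma'})\ \le\ \osc(\log p_\sigma-\log p_{\sigma'})\ \le\ 2\osc(h_\sigma-h_{\sigma'}).$$
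In particular, the expected matrix of the root-split scheme determines the metric species tree.
\end{thm}

Since $h_\sigma$ and $h_{\sigma'}$ both have minimum $0$, the quantity $\osc(h_\sigma-h_{\sigma'})$ bounds every $|h_\sigma(i,j)-h_{\sigma'}(i,j)|$.

The idea of the proof is that the Jacobian of $\log p$ with respect to $h$ is the rate matrix of a Markov chain on the nodes of $\psi$. We bound its rate of mixing by comparing rows, in the manner of \citet{Dobrushin1956}.

\medskip

If $m\ge2$ lineages are reduced to $k$ by random mergers, then a given lineage takes part in no merger, and two given lineages remain distinct, with respective probabilities
\begin{equation}\label{eq:kingman}
\prod_{j=k+1}^m\Big(1-\frac2j\Big)=\frac{k(k-1)}{m(m-1)},\qquad
\prod_{j=k+1}^m\Big(1-\frac1{\binom j2}\Big)=\frac{(k-1)(m+1)}{(k+1)(m-1)}.
\end{equation}
These formulas are classical \citep{STW1984}. With $k=2$, the second shows that the root separates two of $m$ lineages with probability
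$$f(m)=\frac{m+1}{3(m-1)}.$$

Fix $\psi$, and regard $h$ and $p$ as functions on its nodes. Let $M_w'$ and $M_w''$ be the numbers of lineages arriving at $w$ from its two children, and set $M_w=M_w'+M_w''$ and $M=M_r$. Along an edge, the count drops from $k$ to $k-1$ at rate $\binom k2$.

Let $\PP_v$ be the law of the counts when this rate is changed to $\binom k2-1$ on the edges between $v$ and $r$. Thus $\PP_r$ is the original law $\PP$. Two lineages that meet at $v$ coalesce with each other at rate $1$, and $\PP_v$ is the law conditional on their reaching $r$ separately. Hence
\begin{equation}\label{eq:p}
p(v)=\exp\big(h(r)-h(v)\big)\,\phi_v,\qquad\phi_v=\EE_v(f(M))\in(1/3,1].
\end{equation}
It is convenient to treat $h(r)$ as a variable when differentiating, with $\lambda_{(u,v)}=h(v)-h(u)$. In all other formulas $h(r)=0$.

Given one of these laws and a function $g$, let $G_w(k)$ be the mean of $g(M)$ when the process is restarted with $k$ lineages at $w$, and put
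$$\nabla_wg=G_w(M_w-1)-G_w(M_w).$$
If $g$ is decreasing then $\nabla_wg\ge0$. Wherever $G_w(M_w-1)$ is undefined below, it has coefficient $0$.

The generator on an edge commutes with its semigroup, so we may differentiate with respect to the length of the edge by inserting the generator at either end. If $e$ is the edge above $w$, and $e'$ is the edge below $w$ that delivers $M_w'$ lineages, this gives
\begin{equation}\label{eq:insert}
\begin{aligned}
\frac{\partial\,\EE_v(g(M))}{\partial\lambda_e}&=\EE_v\Big(\big(\tbinom{M_w}2-\iota_e\big)\nabla_wg\Big),\\
\frac{\partial\,\EE_v(g(M))}{\partial\lambda_{e'}}&=\EE_v\Big(\big(\tbinom{M_w'}2-\iota_{e'}\big)\nabla_wg\Big).
\end{aligned}
\end{equation}
Here $\iota$ is the indicator that an edge lies between $v$ and $r$. For a pendant edge $e'$ the last expression is $0$.

\begin{lem}\label{lem:Q}
Let $Q_{vw}=\partial\log p(v)/\partial h(w)$. The rows of $Q$ sum to $0$, its diagonal entries are at least $-1$, and
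$$Q_{vw}=\EE_v(M_w'M_w''\,\nabla_wf)/\phi_v\ge0\qquad(w\ne v).$$
\end{lem}

\begin{proof}
Adding a constant to $h$ changes nothing, so the rows sum to $0$. For $w\ne r$, increasing $h(w)$ lengthens the edge above $w$ and shortens those below it. By \eqref{eq:insert},
\begin{equation}\label{eq:dphi}
\partial\phi_v/\partial h(w)=\EE_v\big((M_w'M_w''-\delta_{vw})\nabla_wf\big)\ge0.
\end{equation}
With \eqref{eq:p}, this proves the claims for $w\ne r$.

For $w=r$ we use the identity $\big(\binom M2-1\big)\nabla_rf=f(M)$, valid for $M\ge3$. If $v\ne r$, then $M\ge3$ under $\PP_v$, and
$$\phi_vQ_{vr}=\EE_v\Big(f(M)-\big(\tbinom{M_r'}2+\tbinom{M_r''}2-1\big)\nabla_rf\Big)=\EE_v(M_r'M_r''\,\nabla_rf).$$
Finally, $-\phi_rQ_{rr}=\EE\big(\big(\binom{M_r'}2+\binom{M_r''}2\big)\nabla_rf\big)\le\phi_r$, because $\binom{M_r'}2+\binom{M_r''}2\le\binom M2-1$.
\end{proof}

We next find a single probability distribution with which all rows of $Q$ can be compared. From now on let $g(m)=2/m$, and, using the original law, define
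$$\mu_w=\EE(M_w'M_w''\,\nabla_wg).$$

\begin{lem}\label{lem:mu}
The $\mu_w$ form a probability distribution on the nodes of $\psi$. The nodes at or below $v$ have total mass at most $\exp(-h(v))$.
\end{lem}

\begin{proof}
Let $\tau_v=\EE\big(\binom{M_v}2\nabla_vg\big)$. Equating the two forms of the derivative in \eqref{eq:insert} shows that $\tau_v$ is $\mu_v$ plus the sum of $\tau$ over the internal children of $v$. So $\tau_v$ is the mass at or below $v$. Since $g(M-1)-g(M)=1/\binom M2$, we have $\tau_r=1$.

Suppose $v\ne r$. Deleting a given lineage at $v$ yields the coalescent started from $M_v-1$ lineages there. The deletion lowers $M$ by one if that lineage takes part in no merger below $r$, and otherwise leaves $M$ unchanged. Thus $\tau_v$ is the mean of $\binom{M_v}2/\binom M2$ times the indicator of no such merger.

Number the edges from $v$ to $r$ as $1,\dots,l$, and let $m_t$ lineages enter and $k_t$ leave edge $t$. Put $m_{l+1}=M$, so that $m_1=M_v$ and $m_{t+1}>k_t$. Conditioning on all counts and using \eqref{eq:kingman},
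$$\tau_v=\EE\left(\prod_{t=1}^l\frac{k_t(k_t-1)}{m_{t+1}(m_{t+1}-1)}\right).$$
On the other hand, two lineages meeting at $v$ reach $r$ separately with probability
$$\exp(-h(v))=\EE\left(\frac{m_1+1}{m_1-1}\cdot\frac{k_l-1}{k_l+1}\prod_{t=1}^{l-1}\frac{(k_t-1)(m_{t+1}+1)}{(k_t+1)(m_{t+1}-1)}\right).$$
For $k<m$ we have $k(k+1)\le m(m-1)$. So for each $t\le l$, the factor involving $k_t$ in the first formula is at most the one in the second.
\end{proof}

\begin{lem}\label{lem:minor}
If $w\ne v$, and $v\wedge w$ denotes their MRCA, then
$$Q_{vw}\ge\tfrac13\exp(-h(v\wedge w))\,\mu_w.$$
\end{lem}

\begin{proof}
Under either $\PP$ or $\PP_v$, consider the process in which one lineage is removed at $w$, after $M_w'$ and $M_w''$ have been recorded. Let $\bar M(t)$ be its count along the path from $w$ to $r$, and $\bar M$ its count at $r$.

Under both laws, the rate of decrease at $k+1$ exceeds that at $k$ by exactly $k$. The process without removal is therefore obtained by adding one extra lineage, which is lost at rate $\bar M(t)$. Consequently
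\begin{align*}
\phi_vQ_{vw}&=\EE_v\Big(M_w'M_w''\exp\Big(-\int\bar M(t)\,dt\Big)\frac{2}{3\bar M(\bar M-1)}\Big),\\
\mu_w&=\EE\Big(M_w'M_w''\exp\Big(-\int\bar M(t)\,dt\Big)\frac{2}{\bar M(\bar M+1)}\Big).
\end{align*}

We couple these two processes so that they agree off the path from $v$ to $r$, while on that path the count under $\PP_v$ exceeds the count under $\PP$ by $0$ or $1$. On the path the count under $\PP_v$ is always at least $2$. When both counts equal $k$, they drop together at rate $\binom k2-1$, and the $\PP$ count drops alone at rate $1$. When they are $k$ and $k+1$, they drop together at rate $\binom k2$, and the larger drops alone at rate $k-1$. Arrivals from side branches and the removal at $w$ preserve the difference.

In passing from $\PP$ to $\PP_v$, then, $M_w'M_w''$ does not decrease, the integral increases by at most $h(v\wedge w)$, and $\bar M$ increases by at most $1$. Since $\phi_v\le1$, the claim follows.
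\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:root}]
We first claim that if $y$ is a $0/1$ vector on the nodes of $\psi$, with $y_v=1$ and $y_{v'}=0$, then
\begin{equation}\label{eq:gap}
(Qy)_{v'}-(Qy)_v\ge1/12.
\end{equation}
Let $Z_w$ be the smaller of $\exp(-h(v\wedge w))$ and $\exp(-h(v'\wedge w))$. By Lemmas \ref{lem:Q} and \ref{lem:minor}, the left side of \eqref{eq:gap} is
$$\sum_{w:\,y_w=1}Q_{v'w}+\sum_{w:\,y_w=0}Q_{vw}\ \ge\ \frac13\sum_w\mu_wZ_w.$$
The nodes $w$ with $\exp(-h(v\wedge w))\le z$, if there are any, are those at or below the highest node $u$ on the path from $r$ to $v$ with $\exp(-h(u))\le z$. By Lemma \ref{lem:mu} their mass is at most $z$. The same holds for $v'$, so $\mu(Z\le z)\le2z$. Thus $\sum_w\mu_wZ_w\ge\int_0^{1/2}(1-2z)\,dz=1/4$, which proves \eqref{eq:gap}.

Now we join the two species trees by a tropical line segment \citep[see][]{LSTY2017}. Let $t_0$ and $t_1$ be the minimum and maximum of $h_{\sigma'}-h_\sigma$, and set
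$$h_t=\min(h_\sigma+t,\ h_{\sigma'}),\qquad t_0\le t\le t_1.$$
Up to an additive constant, a function on pairs comes from a species tree exactly when it satisfies the $3$-point condition $h(i,j)\ge\min(h(i,k),h(j,k))$ \citep{SS2003}. This condition is preserved by minima, so the $h_t$ describe a path of species trees from $\sigma$ to $\sigma'$.

Divide $[t_0,t_1]$ into finitely many intervals, inside each of which the entries of $h_t$ are affine in $t$ and keep their relative order. On each interval we may use a single binary topology, and the velocity of $h_t$ is a $0/1$ vector $y$ on its nodes. The velocity of $\log p$ is $Qy$.

A pair of taxa at which $h_{\sigma'}-h_\sigma$ equals $t_1$ has velocity $1$ throughout, and a pair at which it equals $t_0$ has velocity $0$ throughout. Integrating \eqref{eq:gap} for these two pairs gives the lower bound. By Lemma \ref{lem:Q} every entry of $Qy$ lies in $[-1,1]$, which gives the upper bound.
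\end{proof}

\begin{cor}\label{cor:sample}
Let $\hat p$ be the empirical version of $p_\sigma$ from $N$ independent gene trees, and let $\hat\sigma$ minimize $\osc(\log\hat p-\log p_{\hat\sigma})$. Let $H=\max h_\sigma$ and $0<\epsilon,\delta<1$. There is an absolute constant $C$ such that if
$$N\ge C\exp(H)\,\epsilon^{-2}\log(n/\delta),$$
then with probability at least $1-\delta$ we have $|h_{\hat\sigma}(i,j)-h_\sigma(i,j)|\le\epsilon$ for all $i,j$.
\end{cor}

\begin{proof}
By \eqref{eq:p}, $p_\sigma\ge\exp(-H)/3$. Chernoff's inequality and a union bound give $|\hat p/p_\sigma-1|\le\epsilon/96$ for all pairs, with the stated probability. In that case a minimizer exists, since Theorem \ref{thm:root} shows the objective is continuous with bounded sublevel sets. Also $\osc(\log\hat p-\log p_\sigma)\le\epsilon/24$, so $\osc(\log p_{\hat\sigma}-\log p_\sigma)\le\epsilon/12$. Now apply Theorem \ref{thm:root}.
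\end{proof}

\begin{rmk}
Once $\psi$ is known, $h$ can be found from $p$ by iteration. Replace each $h(v)$, $v\ne r$, by $\log\phi_v(h)-\log p(v)$. Then, keeping $h(r)=0$, replace each value by the maximum over the path from that node to $r$. The true $h$ is a fixed point, and the second step does not increase distances in the maximum norm. The derivatives \eqref{eq:dphi} are non-negative, and their sum over $w\ne r$ is at most $\EE_v\big(\binom{M-1}2\nabla_rf\big)=1/3$. Since $\phi_v\ge f(n)$, the iteration is a contraction with factor $(n-1)/(n+1)$.
\end{rmk}

\begin{ex}\label{ex:cat}
The numbering $(2,\dots,2,1)$, given as an extreme example by \citet{ADR2013}, also determines all branch lengths of a binary species tree. Its expected matrix records the probability $c(v)$ that $T$ is a caterpillar with a given cherry $\{I,J\}$, where $v=\MRCA(i,j)$. If $n_e$ taxa lie below $e$, then $c(r)$ is a constant multiple of $\prod_eX_e^{\binom{n_e}2}$, the probability of no coalescence below $r$.

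For $e=(u,v)$, the argument of Lemma \ref{lem:factor} shows that $s_e$ is the probability of such a caterpillar with its cherry formed in $e$. All its coalescences are then in or above $e$. So $s_e/c(r)$ is an integral over their times, and involves only $\lambda_e$ and the lengths above $e$. Extending $e$ downward enlarges the domain of integration. It leaves the integrand unchanged on the old domain, since the factors for time spent before the first coalescence cancel. Thus $s_e/c(r)$ is strictly increasing in $\lambda_e$, and the lengths can be solved for one at a time, starting at the root.
\end{ex}

\section{Long branches and ratios below $1/2$}

For $q<1/2$ the matrix $\mathcal J$ is diagonally dominant, so on each fixed topology sufficiently long branches are determined. The point of the next theorem is that the required length does not grow with the tree.

\begin{thm}\label{thm:long}
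Let $0<q<1/2$, and set
$$L(q)=\log\frac{216\cdot2^{28}}{q^4(1-2q)}.$$
For any number of taxa, distinct binary species trees with all branch lengths in $[L(q),\infty)$ have distinct expected matrices under the geometric scheme with ratio $q$.
\end{thm}

\begin{proof}
Let $F(v)=\EE_\sigma(q^{d(v)})$, and for $e=(u,v)$ let $R_e=F(v)/(qF(u))$. The expected matrix determines $\psi$ and the vector $R$. We use maximum norms, and put $\rho=2^{-14}q^2$. The main step is to show that for complex $X$,
\begin{equation}\label{eq:bounded}
\|X\|\le\rho\quad\text{implies that $R$ is holomorphic at $X$, with } \|R(X)\|\le9/2.
\end{equation}
We do this by a polymer expansion \citep[compare][]{KP1986}, which here can be summed directly.

\smallskip

Write $\pi_{mk}=\delta_{k1}+\varepsilon_{mk}$, so that $\sum_k\varepsilon_{mk}=0$. By \eqref{eq:tavare}, for all $m$ and $|X_e|\le1/16$,
$$\sum_k|\varepsilon_{mk}(X_e)|\le\sum_{j\ge2}\tfrac12\,8^j|X_e|^{j-1}\le64|X_e|.$$
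Expand the gene tree distribution by choosing $\delta$ or $\varepsilon$ on every edge. The edges given $\varepsilon$ divide the nodes of $\psi$ into connected \emph{blocks}, and each partition into connected blocks occurs once. Exactly one lineage leaves an edge given $\delta$. A block $C$ therefore receives $|C|+1$ lineages from below and joins them into a single binary tree.

The term belonging to a partition is thus a product of complex measures $\nu_C$ on these trees, one for each block. The total variation of $\nu_C$ is at most $(64\rho)^{|C|-1}$. If $|C|>1$, its total mass is $0$, as one sees by summing over the number of lineages leaving a highest edge of $C$.

Let $r=v_0,\dots,v_k=v$ be the path to $v$, and fix a pair of taxa with MRCA $v$. Their depth $d(v)$ is a sum of contributions from the blocks meeting this path. A block meeting it in $v_l,\dots,v_t$ with $t<k$ contributes the depth, in its tree, of the lineage from $v_{t+1}$. The block containing $v$ contributes the depth of the MRCA of the two lineages leading to the chosen taxa. Write $d_C$ for the contribution of $C$. Blocks missing the path contribute nothing, so only partitions in which they are singletons have non-zero weight in $F(v)$.

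Define
$$U_{lt}=\sum_C\int q^{d_C-(t-l+1)}\,d\nu_C\quad(t<k),\qquad V_{lk}=\sum_C\int q^{d_C-(k-l)}\,d\nu_C,$$
where the sums are over blocks meeting the path in exactly $v_l,\dots,v_t$, respectively $v_l,\dots,v_k$. Blocks for disjoint intervals cannot overlap, so
$$q^{-k}F(v_k)=\sum_{l\le k}Z_lV_{lk},\qquad\text{where } Z_0=1,\quad Z_{t+1}=\sum_{l\le t}Z_lU_{lt}.$$
Note that $Z_t$ depends only on the path as far as $v_t$.

A singleton block contributes $1$ to $U_{tt}$ or $V_{kk}$. A block with $c\ge2$ nodes has $t-l<c$, and contributes at most $q^{-c}(64\rho)^{c-1}$ in modulus. There are at most $4^c$ such blocks with a given top node. Hence
$$\sum_{l\le t}2^{t-l}|U_{lt}-\delta_{lt}|\le\sum_{c\ge2}(8/q)^c(64\rho)^{c-1}=\frac8q\sum_{c\ge2}\Big(\frac q{32}\Big)^{c-1}<\frac12,$$
and likewise for $V$.

By induction on $t$ we obtain $|Z_{t+1}/Z_t-1|\le1/2$, since the earlier cases give $|Z_l/Z_t|\le2^{t-l}$. In the same way $|q^{-k}F(v_k)/Z_k-1|\le1/2$. Comparing $v_k$ with $v_{k-1}$ proves \eqref{eq:bounded}.

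\smallskip

Cauchy's estimate on complex lines now gives $\|R'(X)\|\le9/\rho$ for $\|X\|\le\rho/2$. The Schwarz lemma then gives
$$\|R'(X)-R'(0)\|\le36\|X\|/\rho^2.$$
By Lemma \ref{lem:J}, $R'(0)=\frac{1-q}{3q}\mathcal J$, so diagonal dominance yields $\|R'(0)z\|\ge\frac13(1-2q)\|z\|$. On the convex set where $\|X\|\le(1-2q)\rho^2/216=\exp(-L(q))$, it follows that
$$\|R(X)-R(X')\|\ge\tfrac16(1-2q)\|X-X'\|.\qedhere$$
\end{proof}

\section{Species trees that STAR cannot distinguish}

Let $\BB_k$ denote the balanced topology on $2^k$ taxa.

\begin{thm}\label{thm:fail}
\leavevmode
\begin{enumerate}
\item[(a)] For each $m\ge0$ there are $2^{2^m}$ distinct species trees on $24\cdot2^m$ taxa, with one binary topology and positive finite branch lengths, that have the same expected matrix under the standard scheme.
\item[(b)] Let $1/2<q\le1$ and $L>0$. There is a $c>0$ such that, for all sufficiently large powers of two $n$, the balanced topology on $n$ taxa has at least $2^{cn}$ choices of branch lengths in $(L,\infty)$ with the same expected matrix under the geometric scheme with ratio $q$.
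\end{enumerate}
\end{thm}

We obtain these from species trees whose branch lengths are asymmetric, but whose expected matrices are symmetric.

Let $\psi=(\psi_0,\psi_0)$ consist of left and right copies of a topology $\psi_0$. Call the orbits of the nodes of $\psi_0$ under its automorphism group \emph{types}, and give each edge of $\psi$ the type of its lower node. For vectors $x,z$ indexed by types, assign transformed lengths $x+z$ on the left and $x-z$ on the right. Let $\Phi(x,z)$ be the vector, also indexed by types, of the values of $\Lambda$ on the left minus those on the right. Then $\Phi(x,0)=0$. Set
$$\Delta(x)=\det\frac{\partial\Phi}{\partial z}(x,0).$$

\begin{lem}\label{lem:bif}
Suppose $0<\xi\le1$, and $\Delta$ takes both signs on vectors with entries in $[0,\xi]$. Attach a copy of $\psi$ to each leaf of $\BB_m$, where $m\ge0$. On the resulting topology there are $2^{2^m}$ choices of $X$, with entries in $(0,\xi)$, that have the same expected matrix.
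\end{lem}

\begin{proof}
We use the degree argument for bifurcation of \citet{Kras1964}. By continuity, $\Delta$ has opposite signs at two points $x^0,x^1$ with entries in $(0,\xi)$. Use $x\pm z$ in every copy of $\psi$, and give all other edges transformed length $\epsilon$. Let $\Phi^\epsilon$ be defined as before in one copy. By symmetry it is the same in all of them.

When $\epsilon=0$, all depths in a copy are simply increased by $m$, so $\Phi^0=\Phi$. Fix $\epsilon\in(0,\xi)$ small enough that the determinants for $\Phi^\epsilon$ at $x^0$ and $x^1$ still have opposite signs.

On a sufficiently small ball about $z=0$, the maps $\Phi^\epsilon(x^0,\cdot)$ and $\Phi^\epsilon(x^1,\cdot)$ then have Brouwer degrees $1$ and $-1$, in some order. By homotopy invariance, $\Phi^\epsilon(x,z)=0$ for some $x$ on the segment from $x^0$ to $x^1$ and some $z$ on the boundary of the ball. If the ball is small, the entries of $x\pm z$ lie in $(0,\xi)$.

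Exchanging the branch lengths of the two halves of any copy exchanges the values of $\Lambda$ on those halves, and fixes all others. As $\Phi^\epsilon(x,z)=0$, the expected matrix is unchanged. As $z\ne0$, the $2^{2^m}$ sets of exchanges give distinct species trees.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}(a)]
Take $q=1$ and $\psi_0=(\BB_2,\BB_3)$, which has 12 taxa. In $\partial\Phi/\partial z$, subtract from each row the row of its parent type, if it has one. This leaves the determinant unchanged, and each row becomes twice the derivative of $\Lambda(v)-\Lambda(u)=-s_e$ for a left edge $e$. (The derivative of $\Lambda(r)$ is $0$ by symmetry.) At $x=(1,\dots,1)$ the resulting matrix is diagonal with positive entries, by Lemma \ref{lem:factor}. So $\Delta>0$ there.

At $x=0$ we apply Lemma \ref{lem:J}. Order the six types as the root of $\psi_0$, the two levels of $\BB_2$, and the three levels of $\BB_3$. Then $\Delta(0)$ is a positive multiple of
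$$\det\begin{pmatrix}
4&-1&0&-1&0&0\\
-1&3&-2&-1&0&0\\
0&-1&2&0&0&0\\
-1&-1&0&3&-2&0\\
0&0&0&-1&2&-2\\
0&0&0&0&-1&2
\end{pmatrix}
=4\det\begin{pmatrix}4&-1&-1\\-1&2&-1\\-1&-1&1\end{pmatrix}=-4,$$
where we have eliminated the sixth, fifth and third variables. Now apply Lemma \ref{lem:bif} with $\xi=1$.
\end{proof}

For part (b), the sign must change within an arbitrarily small neighborhood of $x=0$. We show that the determinant oscillates with the height of the tree, at a frequency that varies with the branch lengths.

\begin{proof}[Proof of Theorem \ref{thm:fail}(b)]
Take $\psi=\BB_{2k+1}$, so that the types are the depths $1,\dots,2k$. Set $x_l=0$ for odd $l$ and $x_l=t$ for even $l$. By Lemma \ref{lem:bif}, it is enough to find a $k$ for which $\Delta$ takes both signs as $t$ ranges over $[0,\exp(-L)]$.

Call a node of odd depth, together with its two children, a \emph{unit}. Units are joined by infinite edges. Each receives four lineages and emits one, and $d(v)$ is a sum of independent contributions from the units on the path to $v$. Perturbing an even edge affects one unit, while perturbing an odd edge couples two adjacent units.

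Let $Y_l$ be the derivative of $\Lambda$ in the direction $z$ at a left node of depth $l$. The additivity of $\Lambda$ gives, for $1\le j\le k$,
\begin{align*}
Y_{2j-1}&=\eta_j+c_{11}z_{2j-1}+c_{12}z_{2j}+c_{13}z_{2j+1},\\
Y_{2j}&=\eta_j+c_{21}z_{2j-1}+c_{22}z_{2j}+c_{23}z_{2j+1},\\
\eta_{j+1}&=\eta_j+c_{31}z_{2j-1}+c_{32}z_{2j},
\end{align*}
with $\eta_1=0$ and $z_{2k+1}=0$. The coefficients are rational functions of $t$ with no poles in $[0,1]$. They do not depend on $k$. They do not depend on $j$ either, except that those of $z_1$ are different.

Replace the rows $Y_l$ by $Y_1$, the differences $Y_{2j+1}-Y_{2j-1}$, and the differences $Y_{2j}-Y_{2j-1}$. Use the last of these to eliminate the $z_{2j}$. This gives
$$\Delta=4^k(c_{22}-c_{12})^k\,\kappa_k,$$
where $\kappa_k$ is the determinant of a $k\times k$ tridiagonal matrix. Outside its first column, the entries below, on and above the diagonal are rational functions $-K_-$, $K_0$, $-K_+$ of $t$, independent of position. Thus
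\begin{equation}\label{eq:rec}
\kappa_k=K_0\,\kappa_{k-1}-K_-K_+\,\kappa_{k-2}\qquad(k\ge3).
\end{equation}
We evaluate $K_0/(2\sqrt{K_-K_+})$ at $t=0$ and at $t=1$.

\smallskip

At $t=0$, Lemma \ref{lem:J} gives $3qY_1=(2+2q)z_1-2qz_2$, and
$$3q(Y_l-Y_{l-1})=-z_{l-1}+2z_l-2qz_{l+1}\qquad(l\ge2).$$
So $c_{22}-c_{12}>0$, and elimination sets $z_{2j}=z_{2j-1}/2+qz_{2j+1}$. We find $3q\kappa_1=2+q$ and $3q(K_-,K_0,K_+)=(1/2,\ 2-2q,\ 2q^2)$. Hence
\begin{equation}\label{eq:t0}
\frac{K_0}{2\sqrt{K_-K_+}}=\frac{1-q}q\in[0,1)\qquad\text{at }t=0.
\end{equation}

\smallskip

At $t=1$, each unit is a single node with four children. By Lemma \ref{lem:factor} we have $c_{21}=c_{11}$, $c_{23}=c_{13}$ and $c_{22}-c_{12}>0$. Elimination sets $z_{2j}=0$, and so
$$K_-=c_{11}-c_{31},\qquad K_+=-c_{13},\qquad K_0=K_-+K_++c_{31}.$$

For a coalescent tree on $m$ lineages, let $\alpha_m$ and $\beta_m$ be the means of $q$ raised to the depth of a given leaf, and to the depth of the MRCA of a given pair. Conditioning on the first merger,
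$$\alpha_m=\frac{m-2+2q}m\,\alpha_{m-1},\qquad\beta_m=\beta_{m-1}+\frac{\alpha_{m-1}-\beta_{m-1}}{\binom m2},$$
with $\alpha_2=q$ and $\beta_2=1$. Therefore
\begin{gather*}
\alpha_4=\frac{q(1+q)(1+2q)}6,\qquad\alpha_5=\frac{3+2q}5\,\alpha_4,\\
\beta_4=\frac{5+3q+q^2}9,\qquad\beta_5=\frac{30+19q+9q^2+2q^3}{60}.
\end{gather*}

By \eqref{eq:tavare}, to first order a perturbed odd edge emits two lineages with probability $9X_e/5$. In that event the tree of the lower unit loses its root, and the upper unit joins five lineages. We drop the common factor $9/5$, and assume $q<1$, since the final formulas extend to $q=1$ by continuity.

A pair whose MRCA is in the upper unit is affected alike by the four edges below that unit. A pair whose MRCA is beneath the lower unit is affected by the edge on its path, and by the three other edges. Hence
$$(1-q)c_{13}=4\Big(\frac{\beta_5}{\beta_4}-1\Big),\qquad
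(1-q)c_{31}=\Big(\frac{\alpha_5}{q\alpha_4}-1\Big)+3\Big(\frac{\alpha_5}{\alpha_4}-1\Big).$$
A pair whose MRCA is in the lower unit is separated by the lost root with probability $f(4)=5/9$. For such a pair, the ratio $\alpha_5/(q\alpha_4)$ in the last formula is replaced by
$$\frac{f(4)\beta_5+(\beta_4-f(4))\alpha_5/q}{\alpha_4\beta_4}.$$
So $(1-q)(c_{11}-c_{31})=f(4)(\beta_5-\alpha_5/q)/(\alpha_4\beta_4)$. Substituting, we obtain $c_{31}=-3(2q-1)/(5q)$ and
$$K_-=\frac{3}{2q(1+q)(1+2q)}\cdot\frac{8+7q+2q^2}{5+3q+q^2},\qquad K_+=\frac{10+13q+6q^2}{5(5+3q+q^2)}.$$
For $q\le1$ we have $K_-\ge\frac14\cdot\frac85=\frac25$ and $K_+\ge\frac25$. Since $q>1/2$, it follows that
\begin{equation}\label{eq:t1}
\frac{K_0}{2\sqrt{K_-K_+}}\ge1-\frac34\cdot\frac{2q-1}q>\frac{1-q}q\qquad\text{at }t=1.
\end{equation}

\smallskip

By \eqref{eq:t0} and \eqref{eq:t1}, the rational function $K_0^2/(K_-K_+)$ is not constant on any interval. Choose $t_0\in(0,\exp(-L)]$ so small that on $[0,t_0]$ we have $c_{22}>c_{12}$, $\kappa_1>0$, $K_-K_+>0$, and
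$$K_0=2\sqrt{K_-K_+}\,\cos\theta(t)$$
for a continuous, non-constant $\theta(t)\in(0,\pi)$. Solving \eqref{eq:rec} gives
$$\kappa_k=A(t)\,(K_-K_+)^{k/2}\cos\big(k\theta(t)+\varphi(t)\big),$$
where $A>0$ and $\varphi$ are continuous and independent of $k$. For large $k$ the argument of the cosine ranges over an interval longer than $2\pi$. Then $\kappa_k$, and so $\Delta$, takes both signs.
\end{proof}

\section{Discussion}

All generalized STAR methods identify the species tree topology, but they differ in what they retain about branch lengths. The root-split scheme retains everything, as does the caterpillar scheme of Example \ref{ex:cat}, while the standard scheme does not. Among geometric schemes, long branches are determined uniformly in the size of the tree when $q<1/2$, and are not when $q>1/2$. The critical ratio is the one for which the weights $q^{\text{depth}}$ of the leaves of every binary gene tree sum to $1$.

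For data analysis, the factor $\exp(H)$ in Corollary \ref{cor:sample} means that the root-split scheme is best suited to rapid radiations, where $H$ is moderate even if $n$ is large. It also relies on accurate rooting of the gene trees. The strictly decreasing schemes with $q<1/2$ may be more useful on deep trees. We have made no attempt to reduce the large constant $L(q)$, and simulations would be needed to compare these schemes with estimates from triples or quartets.

Two theoretical questions remain. First, we conjecture that every geometric scheme with $q\le1/2$ determines all branch lengths, with no restriction on their size. The proof in Section \ref{sec:root} does not extend directly. For $q>0$, moving a node of the species tree can add coalescent events above a pair that has already coalesced, and this puts negative entries off the diagonal of the Jacobian.

Second, the species trees of Theorem \ref{thm:fail} have symmetric expected matrices, and so lie in a set of measure zero. They rule out any procedure that always converts a standard STAR matrix into the correct branch lengths. We do not know whether the finitely many choices in Proposition \ref{prop:finite} reduce to one for almost all species trees, or whether 24 is the smallest number of taxa for which the standard scheme fails.

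\end{document}
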